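# Envelope Rounding Is an Optimal Approximation Algorithm for Integer Delay Budgeting with Every Library, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer delay budgeting distributes the timing slack of a directed acyclic graph among its nodes. The problem is polynomially solvable when the gain of a node is linear or concave in its budget, but component libraries need not be concave. We determine the best polynomial-time approximation ratio for every library of nonnegative, nondecreasing gain tables on integer budgets. It is the infimum of $g(b)/\hat g(b)$ over the tables $g$ and budgets $b$, where $\hat g$ is the concave envelope of $g$. Rounding the LP of the envelopes attains this ratio, and every better constant ratio is NP-hard to attain. The hardness holds for identical nodes of unit delay and a constant deadline, even if the deadline may be exceeded by a sufficiently small constant fraction. We obtain corresponding formulas for cost minimization and for components with a separate budget at each input pin.

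The lower bounds follow from a general theorem. In a finite-domain valued constraint problem that allows precedence constraints, and whose hard constraints are closed under minimum and maximum, every integrality gap of the basic LP yields an NP-hardness gap with the same two values, up to an arbitrarily small error. The Unique Games Conjecture is not used.

## 1 Introduction

A component that lies on no critical path of a design can be replaced by a slower and smaller one. The extra delay it receives is its *delay budget*. Components on a common path compete for the same slack, so choosing budgets is an optimization problem on a directed acyclic graph (DAG).

The zero-slack algorithm [2] is the classical heuristic. Bozorgzadeh, Ghiasi, Takahashi and Sarrafzadeh [1] showed that a weighted sum of bounded integer budgets can be maximized exactly, by rounding a linear program without loss. Network flow methods also solve this problem and its concave generalization [3, 4].

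A designer, however, wants to save area or power, and the saving is read from a library. It may stay flat for several cycles and then jump. The experiments of [1] rely on the saving being nearly linear in the budget, and the non-linear case, called *discrete budgeting* there, is left for future study. This raises a question about each individual library: how much of the best possible saving can an efficient algorithm guarantee?

Earlier work bears on this question from three directions.

- **Time-cost tradeoff.** Minimizing cost under a deadline is strongly NP-hard [5] and APX-hard [6]. It has an $\ell$-approximation when all delays lie in $\{0,\dots,\ell\}$ [7], and a $d/2$-approximation at depth $d$ [9]. Under the Unique Games Conjecture it has no constant-factor approximation [8], and no factor below $(d+2)/4$ at depth $d$ [9]. In these lower bounds the reduction chooses the cost tables, so they do not give the ratio of a prescribed library.

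- **Integrality gaps and hardness.** Reductions from Unique Games turn relaxation gaps into hardness for soft constraints [10, 12] and for strict monotone constraints [11]. The conjecture has recently been announced as a theorem [14]. Such reductions start from instances that are only nearly satisfiable. The resulting violations are paid for in [10, 12], and repaired in [11] by a value that satisfies every constraint. Timing constraints may not be violated, and arrival times have no such value. See [13] for the present state of problems that mix costs with hard constraints.

- **Direct reductions.** OpenAI [15] proved factor-two hardness of Vertex Cover directly from Label Cover, by showing that a Lipschitz function of large variance can be decoded into a labeling. Our reduction builds on this method.

In this paper we answer the question for every library. Assuming P ≠ NP, the best ratios for maximizing gain and for minimizing cost are

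$$\rho=\inf_{g,\,b}\ \frac{g(b)}{\hat g(b)}\qquad\text{and}\qquad \sigma=\sup_{c,\,b}\ \frac{c(b)}{\check c(b)} .$$

Here $g$ and $c$ range over the monotone gain or cost tables of the library, and $\hat g$ and $\check c$ are their concave and convex envelopes. The algorithm is the method of [1] applied to the envelopes, and we claim no novelty for it. The new result is that no polynomial-time algorithm does better on any library.

The proof has two new steps. The first turns a fractional solution of any lattice-constrained problem into a hard instance, while keeping every hard constraint satisfied (Theorem 3). The second constructs DAGs on which the LP attains the envelope while integer budgets attain only the table (Lemmas 5 and 6).

Section 2 gives the model and the algorithm. Section 3 proves the concentration bound we need, and Section 4 derives the general hardness theorem. Section 5 obtains the threshold of a library. Section 6 extends it to components with several pins and treats the discrete budgeting problem of [1]. Section 7 evaluates some libraries, and Section 8 concludes.

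## 2 LP Formulation of Delay Budgeting with a Library

**Curves:** A *curve* with $k$ pins is a function $f:\{0,\dots,\ell\}^k\to\mathbb Q$, with $\ell\ge1$, that is nondecreasing in every coordinate. A budget above $\ell$ is treated as $\ell$. A *gain curve* is a curve $g\ge0$. A *cost curve* is a function $c\ge 0$ for which $-c$ is a curve. A *library* $\mathcal L$ is a set of gain curves or a set of cost curves. The model of [1] has $k=1$.

**Delay Budgeting Formulation:** An instance is a DAG with an integer deadline $T$. Node $v$ has a curve $f_v$, given as a table, and a rational weight $w_v\ge0$. Its pin $i$ has an integer intrinsic delay $d_{v,i}\ge1$. Every edge ends at a pin. Integer budgets $b_{v,i}\ge0$ determine the arrival times

$$a_v=\max_i\Big(d_{v,i}+b_{v,i}+\max_{u\to(v,i)}a_u\Big),$$

where an empty maximum is $0$. The budgets are *feasible* if all $a_v\le T$. We assume that zero budgets are feasible. The objective is to maximize $\sum_v w_vf_v(b_v)$, where $f_v=g_v$ for a gain library and $f_v=-c_v$ for a cost library. In the second case, approximation ratios refer to the total cost.

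An instance is *uniform* if all nodes have the same curve, all weights are $1$, and all intrinsic delays are $1$.

**Two extensions of a curve:** For $x\in[0,\ell]^k$, let

$$\hat f(x)=\max\{\mathbb E f(y):\ y\text{ random in }\{0,\dots,\ell\}^k,\ \mathbb Ey=x\},\qquad f^L(x)=\int_0^1 f(\lfloor x+\theta\mathbf 1\rfloor)\,d\theta .$$

These are the concave envelope and the Lovász extension [19]. Both are continuous and piecewise linear, and $f^L\le\hat f$. For a cost curve, $\check c$ is defined with a minimum in place of the maximum. Put

$$\rho(g)=\inf_{x:\ \hat g(x)>0}\frac{g^L(x)}{\hat g(x)},\qquad \sigma(c)=\sup_{x:\ c^L(x)>0}\frac{c^L(x)}{\check c(x)} .$$

Both equal $1$ for the zero curve, and $\sigma(c)$ may be infinite. Let $\rho(\mathcal L)=\inf_{g\in\mathcal L}\rho(g)$ and $\sigma(\mathcal L)=\sup_{c\in\mathcal L}\sigma(c)$.

For $k=1$, both extensions are linear between consecutive integers. It then suffices to take $x$ integer, which gives the formulas of Section 1.

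**Theorem 1** *A polynomial-time algorithm achieves ratio $\rho(\mathcal L)$ for every gain library, and ratio $\sigma(\mathcal L)$ for every cost library with $\sigma(\mathcal L)<\infty$.*

**Proof:** Maximize $\sum_v w_v\hat f_v(x_v)$ over real $a$ and $x$, with $x_v$ in the box of $f_v$, subject to

$$a_v\le T,\qquad a_v-x_{v,i}-d_{v,i}\ge0,\qquad a_v-x_{v,i}-d_{v,i}\ge a_u\quad\text{for all }u\to(v,i).$$

This is an LP of polynomial size, and it relaxes the problem. For $\theta$ uniform in $[0,1)$, set

$$b_{v,i}=\lfloor a_v+\theta\rfloor-\lfloor a_v-x_{v,i}+\theta\rfloor .$$

The map $z\mapsto\lfloor z+\theta\rfloor$ preserves difference constraints with integer constants. So $b$ is feasible, with arrival times at most $\lfloor a_v+\theta\rfloor$.

Let $\psi$ be the fractional part of $a_v+\theta$, which is uniform. Then $b_{v,i}=\lceil x_{v,i}-\psi\rceil=\lfloor x_{v,i}+1-\psi\rfloor$ almost surely. Hence $\mathbb E f_v(b_v)=f_v^L(x_v)$. The inequalities $g^L\ge\rho\hat g$ and $c^L\le\sigma\check c$ give the ratios in expectation. Only polynomially many roundings occur as $\theta$ varies, and we return the best. ∎

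## 3 Concentration of Lipschitz Functions

The construction in this section is due to [15]. So are the main ideas of its analysis: resampling one position, a variance inequality on the cube, and lists read from gradients. We need vector-valued tables and a bound for all Lipschitz functions, so we give a complete proof. It uses martingale differences in place of the random restriction of [15].

**Label Cover:** An instance is a bipartite multigraph with a nonempty edge set $E$, an alphabet $\Sigma$, and a nonempty relation $C_e\subseteq\Sigma\times\Sigma$ for every edge. Its *value* is the largest fraction of edges satisfied by a labeling of the vertices. For every $\eta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish value $1$ from value at most $\eta$ [17, 18].

Fix integers $M\ge1$ and $h\ge2$, and let $r=h^2$. We call the elements of $[r]$ *positions*.

**Queries:** A *query* $q$ chooses an edge $e_{ij}=e_{ji}\in E$ for every pair of positions. For $i<j$, position $i$ *holds* the left endpoint of $e_{ij}$ and position $j$ holds the right endpoint. Two queries are *$i$-neighbors* if they agree on all pairs not containing $i$, and every position other than $i$ holds the same endpoints in both. This is an equivalence relation.

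Let $A=\Sigma^{r-1}$. An element of $A$ gives one symbol to each of the $r-1$ endpoints held by a position. Let $\Lambda(q)$ be the set of $\lambda\in A^r$ for which the two symbols given to each $e_{ij}$ satisfy $C_{e_{ij}}$. This set is nonempty.

**Tables:** A *table* $s=(s_1,\dots,s_r)$ consists of maps $s_j:A\to[0,1]^M$. On real arrays of this shape, define the seminorm

$$\|s\|_q=\max_{\lambda\in\Lambda(q)}\Big\|\sum_{j}s_j(\lambda_j)\Big\|_\infty .$$

**Lemma 1** *Suppose that the Label Cover instance has value at most $h^{-5}$, and that a real function $P(q,s)$ satisfies*

- *(a) $|P(q,s)-P(q,s')|\le\|s-s'\|_q$, and*
- *(b) $|P(q,s)-P(q',s)|\le2$ whenever $q$ and $q'$ are $i$-neighbors for some $i$.*

*Then $\mathbb E_q\operatorname{Var}_sP\le4h$, for independent uniform $q$ and $s$.*

**Proof:** Let $\|\cdot\|_2$ be the $L^2$ norm over $(q,s)$, and put

$$\Delta_j=\mathbb E[P\mid q,s_1,\dots,s_j]-\mathbb E[P\mid q,s_1,\dots,s_{j-1}].$$

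Then $\mathbb E_q\operatorname{Var}_sP=\sum_j\|\Delta_j\|_2^2$.

*Hiding endpoints.* Let $R_i$ be the orthogonal projection that averages over the $i$-neighbors of $q$. By (b), $\|(I-R_i)P\|_2^2\le1$. Since $R_i$ acts only on $q$, the functions $(I-R_i)\Delta_j$ are the martingale differences of $(I-R_i)P$. Therefore

$$\sum_j\|(I-R_i)\Delta_j\|_2^2\le1\qquad\text{for every }i.$$

Partition the positions at random into $h$ blocks of size $h$. Two distinct positions share a block with probability $1/(h+1)$. So we can fix a partition for which

$$\sum_j\sum_{i\sim j}\|(I-R_i)\Delta_j\|_2^2\le \frac{r}{h+1}\le h,$$

where $i\sim j$ means that $i\ne j$ lies in the block of $j$.

Let $R_{ij}$ average over the single edge $e_{ij}$, keeping fixed the endpoint held by $j$. Its range contains that of $R_i$, so $\|(I-R_{ij})\Delta_j\|_2\le\|(I-R_i)\Delta_j\|_2$. For fixed $j$, the projections $R_{ij}$ act on different independent edges and commute. Their product $\Pi_j=\prod_{i\sim j}R_{ij}$ is thus an orthogonal projection with $I-\Pi_j\preceq\sum_{i\sim j}(I-R_{ij})$. Hence

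$$\sum_j\|(I-\Pi_j)\Delta_j\|_2^2\le h. \tag{1}$$

*Lists.* Let $\mathcal F_j$ be generated by $s_1,\dots,s_j$, by the endpoints that $j$ holds, and by all edges of $q$ other than the $e_{ij}$ with $i\sim j$. Put $Q_j=\mathbb E[P\mid\mathcal F_j]$. Then $\Pi_j\Delta_j=Q_j-\mathbb E_{s_j}Q_j$.

By (a), $P$ is Lipschitz in $s$, and so differentiable almost everywhere. For $a\in A$, let

$$\gamma_j(a)=\sum_{m=1}^M\Big|\frac{\partial P}{\partial s_j(a)_m}\Big|,\qquad \bar\gamma_j(a)=\mathbb E[\gamma_j(a)\mid\mathcal F_j].$$

Let $H$ be a set of positions, and let sets $L_j\subseteq A$ be given for $j\in H$. Suppose that no $\lambda\in\Lambda(q)$ has $\lambda_j\in L_j$ for two different $j\in H$. Then

$$\sum_{j\in H}\sum_{a\in L_j}\gamma_j(a)\le1. \tag{2}$$

To see this, differentiate $P$ in the direction that has the sign of the partial derivative on the entries counted in (2), and zero elsewhere. This direction has seminorm at most $1$, so (a) applies.

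Taking $H=\{j\}$ in (2) gives $\sum_a\gamma_j(a)\le1$, and hence $\sum_a\bar\gamma_j(a)\le1$. From now on let

$$L_j=\{a:\bar\gamma_j(a)\ge1/h\}.$$

This list is $\mathcal F_j$-measurable and has at most $h$ members.

A Lipschitz function $F$ on a unit cube of any dimension satisfies the Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$. We apply it to $Q_j$ as a function of $s_j$. The gradient of $Q_j$ in $s_j$ is the conditional expectation of that of $P$, so

$$\|\Pi_j\Delta_j\|_2^2\le\mathbb E\sum_a\bar\gamma_j(a)^2\le\frac1h+\mathbb E\sum_{a\in L_j}\bar\gamma_j(a)=\frac1h+\mathbb E\sum_{a\in L_j}\gamma_j(a). \tag{3}$$

*Decoding.* Call two positions $i<j$ of one block *compatible* if some member of $L_i$ and some member of $L_j$ give $e_{ij}$ symbols that satisfy it. Fix $s$ and all edges other than $e_{ij}$. Then $L_i$ depends only on the left endpoint of $e_{ij}$, and $L_j$ only on its right endpoint.

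Label every Label Cover vertex by drawing a uniform member of its list and reading the symbol for $e_{ij}$. Use any symbol if the list is empty. In expectation, this satisfies a fraction at least $h^{-2}\Pr[\text{compatible}]$ of the edges. So $i$ and $j$ are compatible with probability at most $h^{-3}$.

A block $H$ therefore contains a compatible pair with probability at most $1/h$. If it contains none, (2) holds. In every case the left side of (2) is at most $h$. Its expectation is thus at most $2$. Summing (3) over the $h$ blocks gives

$$\sum_j\|\Pi_j\Delta_j\|_2^2\le r/h+2h=3h.$$

Adding (1) proves the lemma. ∎

Let $\Gamma=\{(2i-1)/(2r):i\in[r]\}$. Let $\mathcal S$ be the set of tables with entries in $\Gamma$, and $\mathcal Q$ the set of queries. A permutation $\pi$ of $[M]$ acts on $\mathcal S$ by $(\pi s)_j(a)_{\pi(m)}=s_j(a)_m$.

On $\mathcal X=\mathcal Q\times\mathcal S$, join $(q,s)$ to $(q,s')$ by a link of length $\|s-s'\|_q$. Join $(q,s)$ to $(q',s)$ by a link of length $1$ if $q$ and $q'$ are $i$-neighbors for some $i$. Let $\operatorname{dist}$ be the shortest-path distance, which may be infinite. For fixed $M$, $h$ and $\Sigma$, it is computable in polynomial time.

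**Theorem 2** *The space $\mathcal X$ has the following properties.*

1. *If the Label Cover value is $1$, there is a map $\Phi:\mathcal X\to\mathbb R^M$ with $\|\Phi(\xi)-\Phi(\xi')\|_\infty\le\operatorname{dist}(\xi,\xi')$ and $\Phi(q,\pi s)_{\pi(m)}=\Phi(q,s)_m$. For each $q$ and uniform $s$, its coordinates are independent, and each is a sum of $h^2$ independent uniform elements of $\Gamma$.*
2. *If the value is at most $h^{-5}$, every $1$-Lipschitz $P:\mathcal X\to\mathbb R$ satisfies $\mathbb E_q\operatorname{Var}_sP\le9h$.*

**Proof:** A satisfying labeling induces $\lambda(q)\in\Lambda(q)$ for every $q$. Put $\Phi(q,s)=\sum_js_j(\lambda_j(q))$. Passing to an $i$-neighbor changes only the $i$-th summand, so $\Phi$ is $1$-Lipschitz along both kinds of link. The other properties are immediate.

For the second part, extend $P$ to all tables by

$$\bar P(q,s)=\min_{s'\in\mathcal S}\big(P(q,s')+\|s-s'\|_q\big).$$

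This function satisfies (a) and agrees with $P$ on $\mathcal X$. Let $[s]$ be the entrywise rounding of $s$ to $\Gamma$. Then $\|s-[s]\|_q\le1/2$, so $|\bar P(q,s)-P(q,[s])|\le1/2$. This implies (b). Since $[s]$ is uniform in $\mathcal S$, Lemma 1 gives

$$(\mathbb E_q\operatorname{Var}_sP)^{1/2}\le2\sqrt h+\tfrac12\le3\sqrt h .$$

∎

## 4 Hard Instances from Fractional Solutions

**Lattice systems:** A *lattice system* $I$ has finitely many variables over a finite set $D\subset\mathbb Z$, and finitely many *terms*. A term $\tau$ has

- a scope $(v_1,\dots,v_k)$ of variables,
- a relation $R_\tau\subseteq D^k$ closed under coordinatewise minimum and maximum, and
- an arbitrary function $f_\tau:R_\tau\to\mathbb Q$.

An assignment is *feasible* if it places every scope in its relation. Its value is the sum of the terms, and $\mathrm{OPT}(I)$ is the largest value. A *precedence constraint* is the term with relation $\{(x,y):x\le y\}$ and value $0$.

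**Basic LP:** A *fractional solution* $\mu$ has a distribution $\mu_v$ on $D$ for every variable. For every term it has a distribution $\mu_\tau$ on $R_\tau$ whose $i$-th marginal is $\mu_{v_i}$. Its value is $\sum_\tau\mathbb E_{\mu_\tau}f_\tau$. By closure under minimum, the assignment $v\mapsto\min\operatorname{supp}\mu_v$ is feasible.

**Lifts:** A *lift* of $I$ with multiplicity $N$ is a system whose variables are copies of the variables of $I$. It has $N$ copies of each term, each placed on copies of the variables of the original scope. It also has an acyclic set of precedence constraints, each between two copies of one variable.

**Theorem 3** *Fix a lattice system $I$, a fractional solution $\mu$ of value $\beta$, and $\varepsilon>0$. Given a lift $J$ of $I$ with multiplicity $N$, it is NP-hard to distinguish the following cases.*

- *Yes: $J$ has a feasible assignment of value at least $N(\beta-\varepsilon)$ in which every copy of every variable $v$ takes a value in $\operatorname{supp}\mu_v$.*
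- *No: $\mathrm{OPT}(J)\le N(\mathrm{OPT}(I)+\varepsilon)$.*

We first describe the reduction, then prove one lemma for each case.

We may assume that $\mu$ is rational. Otherwise, replace it by a rational optimum of the LP restricted to its supports. Let $M$ be a common denominator. Write $\mu_v$ as the uniform distribution on a list $z_v(1),\dots,z_v(M)$. Likewise, write $\mu_\tau$ as the uniform distribution on tuples $y^\tau(1),\dots,y^\tau(M)$. The marginals agree, so there are permutations $\pi_{\tau,i}$ of $[M]$ with

$$y^\tau_i(m)=z_{v_i}(\pi_{\tau,i}(m)).$$

This representation is the standard link between the basic LP and symmetric operations [16].

Let $K\ge2$ be an integer, and let $h\ge 2$ be a fourth power. Put $\kappa=h^{3/4}$ and $\Theta=\{1/K,\dots,(K-1)/K\}$. Build $\mathcal X$ from a Label Cover instance with $\eta=h^{-5}$. The lift $J$ consists of

- a variable $(v,\xi,\theta)$ for each variable $v$ of $I$, each $\xi\in\mathcal X$ and each $\theta\in\Theta$;
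- the constraint $(v,\xi,\theta)\le(v,\xi',\theta')$ whenever $\theta<\theta'$ and $\operatorname{dist}(\xi,\xi')\le\kappa(\theta'-\theta)$;
- for each term $\tau$ and each $(q,s,\theta)$, a copy of $\tau$ whose $i$-th variable is $(v_i,(q,\pi_{\tau,i}s),\theta)$.

The added constraints are acyclic because $\theta$ increases along them. The multiplicity is $N=|\mathcal X||\Theta|$. Let $C=\sum_\tau\max|f_\tau|$, and let $n_0$ be the total length of the scopes of $I$.

**Lemma 2** *If the Label Cover value is $1$, then $J$ has a feasible assignment, with values in the supports of the $\mu_v$, whose value is at least $N(\beta-2C\delta_1)$. Here $\delta_1\to0$ as $h\to\infty$ with $K$ and $M$ fixed.*

**Proof:** Take $\Phi$ from Theorem 2, and define a probability vector on $[M]$ by

$$\omega(\xi)_m=\frac{\exp(\Phi(\xi)_m/\kappa)}{\sum_{m'}\exp(\Phi(\xi)_{m'}/\kappa)} .$$

As a function of $\Phi$, its derivative in direction $u$ has entries $\omega_m(u_m-\bar u)/\kappa$, where $\bar u=\sum_m\omega_mu_m$. Mean absolute deviation is at most standard deviation, so this derivative has $\ell_1$ norm at most $\|u\|_\infty/\kappa$. Consequently

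$$\|\omega(\xi)-\omega(\xi')\|_1\le\operatorname{dist}(\xi,\xi')/\kappa. \tag{4}$$

Call $F\subseteq[M]$ *heavy* for $(\xi,\theta)$ if $\sum_{m\in F}\omega(\xi)_m\ge\theta$. Assign the weighted quantile

$$p(v,\xi,\theta)=\min_{F\text{ heavy for }(\xi,\theta)}\ \max_{m\in F}z_v(m).$$

This value lies in $\operatorname{supp}\mu_v$.

Consider an added constraint $(v,\xi,\theta)\le(v,\xi',\theta')$. By (4), every set that is heavy for $(\xi',\theta')$ is heavy for $(\xi,\theta)$. So the constraint holds.

Next consider the copy of $\tau$ indexed by $(q,s,\theta)$. We have $\omega(q,\pi s)_{\pi(m)}=\omega(q,s)_m$ for every $\pi$. Its scope therefore receives the tuple

$$\bigwedge_{F\text{ heavy for }((q,s),\theta)}\ \bigvee_{m\in F}y^\tau(m), \tag{5}$$

where $\wedge$ and $\vee$ are coordinatewise minimum and maximum. This tuple lies in $R_\tau$. Thus $p$ is feasible.

Suppose that $\omega(q,s)_m>1-1/K$. Then, for every $\theta\in\Theta$, the heavy sets are exactly those containing $m$, and (5) equals $y^\tau(m)$. These $M$ events are disjoint and, by symmetry, equally likely. Let $\delta_1$ be the probability that none occurs. The value of $p$ divided by $N$ is at least $(1-\delta_1)\beta-\delta_1C\ge\beta-2C\delta_1$.

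One of the events occurs whenever the largest coordinate of $\Phi$ exceeds all the others by $\kappa\ln(MK)$, which is $o(h)$. By the central limit theorem, each $(\Phi_m-\Phi_{m'})/h$ with $m\ne m'$ tends to a nondegenerate normal variable. Hence $\delta_1\to0$. ∎

**Lemma 3** *If the Label Cover value is at most $h^{-5}$, then $\mathrm{OPT}(J)\le N(\mathrm{OPT}(I)+2Cn_0\delta_2)$, where $\delta_2=2|D|(1/K+5h^{-1/4})$.*

**Proof:** Let $p$ be feasible. Fix a variable $v$ of $I$ and a value $x\in D$. The added constraints make $p(v,\xi,\theta)$ nondecreasing in $\theta$. Let $\zeta(\xi)$ be the least $\theta\in\Theta$ with $p(v,\xi,\theta)\ge x$, or $1$ if there is none. We claim that

$$\zeta(\xi')\le\zeta(\xi)+\operatorname{dist}(\xi,\xi')/\kappa+1/K. \tag{6}$$

We may assume that the distance is finite. Let $\theta'$ be the least multiple of $1/K$ that exceeds $\zeta(\xi)+\operatorname{dist}(\xi,\xi')/\kappa$. If $\theta'\ge1$, then $\zeta(\xi')\le\theta'$ trivially. Otherwise $J$ contains the constraint $(v,\xi,\zeta(\xi))\le(v,\xi',\theta')$, and again $\zeta(\xi')\le\theta'$. This proves (6).

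Put $\tilde\zeta(\xi)=\min_{\xi'}\big(\zeta(\xi')+\operatorname{dist}(\xi,\xi')/\kappa\big)$. Then $\kappa\tilde\zeta$ is $1$-Lipschitz, and (6) gives $\zeta-1/K\le\tilde\zeta\le\zeta$. By Theorem 2, $\mathbb E_q\operatorname{Var}_s\tilde\zeta\le9h/\kappa^2=9h^{-1/2}$.

Draw $q,s,s',\theta$ independently and uniformly. By the Cauchy–Schwarz inequality,

$$\mathbb E|\zeta(q,s)-\zeta(q,s')|\le1/K+5h^{-1/4}.$$

Given $q,s,s'$, the probability that exactly one of $p(v,(q,s),\theta)$ and $p(v,(q,s'),\theta)$ is at least $x$ equals $\frac K{K-1}|\zeta(q,s)-\zeta(q,s')|$. A union bound over $x\in D$ yields

$$\Pr\big[p(v,(q,s),\theta)\ne p(v,(q,s'),\theta)\big]\le\delta_2. \tag{7}$$

Define an assignment of $I$ by $p'(v)=p(v,(q,s'),\theta)$. Every $\pi_{\tau,i}s$ is uniform and independent of $(q,s',\theta)$. So by (7), with probability at least $1-n_0\delta_2$, every term copy indexed by $(q,s,\theta)$ receives from $p$ the same tuple that the original term receives from $p'$.

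In that event $p'$ is feasible for $I$, and these copies have total value at most $\mathrm{OPT}(I)$. Otherwise their total is at most $C\le\mathrm{OPT}(I)+2C$. The expectation of this total is the value of $p$ divided by $N$. ∎

**Proof of Theorem 3:** Choose $K$, and then $h$, so large that $2C\delta_1\le\varepsilon$ and $2Cn_0\delta_2\le\varepsilon$. The Label Cover alphabet is fixed last. All these are constants, so $J$ is built in polynomial time. Lemmas 2 and 3 give the two cases. ∎

**Corollary 1** *Fix a finite domain and a family of nonnegative terms with lattice relations that includes the precedence constraint. Unless P = NP, no polynomial-time algorithm approximates the optimal value, in maximization or minimization, within a constant factor better than the integrality gap of the basic LP.*

**Proof:** Apply Theorem 3 to an instance whose gap is worse than the claimed factor, negating the terms for minimization. Its lifts use only terms of the family. ∎

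## 5 Approximation Threshold of a Library

**Timing systems:** A *timing system* for a curve $f$ is a lattice system over $\{0,\dots,T'\}$ with three kinds of term.

- A *cell* has inputs $X_1,\dots,X_k$ and output $Y$. It requires $Y-X_i\ge1$ for all $i$, and has value $f(Y-X_1-1,\dots,Y-X_k-1)$.
- A *buffer* of integer length $e\ge1$ has input $X$ and output $Y$. It requires $Y-X\ge e$ and has value $0$.
- A precedence constraint $X\le Y$ has input $X$ and output $Y$.

The arcs from inputs to outputs must form an acyclic graph. A lift of a timing system is again a timing system.

For $T\le T'$, we call a timing system a *$(\beta,\beta')$-gap system for $(T,T')$* if two conditions hold. It has a fractional solution supported in $\{0,\dots,T\}$ of value at least $\beta$ per cell. Every feasible assignment has value at most $\beta'$ per cell.

**Lemma 4** *Suppose that $f$ has a $(\beta,\beta')$-gap system for $(T,T')$, and let $\varepsilon>0$. Given a uniform instance with curve $f$ and deadline $T$, and a number $N_0>0$, it is NP-hard to distinguish the following cases.*

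- *Yes: some budgets meet deadline $T$ and have value at least $N_0(\beta-\varepsilon)$.*
- *No: all budgets that meet deadline $T'$ have value at most $N_0(\beta'+\varepsilon)$.*

**Proof:** Let the system have $n$ cells and total buffer length $e_0$. Let $J$ be the lift given by Theorem 3 with error $n\varepsilon/2$.

Replace each cell of $J$ by $W$ twin nodes. Replace each buffer of length $e$ by a chain of $e$ nodes, connected through their first pins. Each twin, and the last node of each chain, inherits an output variable. Each pin of a twin, and the first pin of the first node of each chain, inherits an input variable.

Write $Y\preceq X$ if $Y=X$ or a path of precedence constraints leads from $Y$ to $X$. Add an edge from a node with output variable $Y$ to a pin with input variable $X$ whenever $Y\preceq X$. The resulting graph is acyclic. Give every node curve $f$, weight $1$ and unit delays.

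Let $p$ be feasible for $J$, with values at most $T$. Give pin $i$ of each twin the budget $p(Y)-p(X_i)-1$, and give the chain nodes zero budgets. By induction, a node with output variable $Y$ has arrival time at most $p(Y)$. So deadline $T$ is met, and the twins contribute $W$ times the value of $p$. Such a $p$ always exists: give each copy of $v$ the value $\min\operatorname{supp}\mu_v$. In particular, zero budgets are feasible.

Conversely, take budgets that meet deadline $T'$. Let $p(X)$ be the latest arrival time of a node whose output variable is $\preceq X$, or $0$ if there is none. Then $p$ satisfies all precedence constraints. A pin with input variable $X$ receives its last signal exactly at time $p(X)$. Hence $p$ satisfies all buffers, and $p(Y)-p(X_i)-1\ge b_i$ for every twin of every cell. So $p$ is feasible for $J$. By monotonicity of $f$, the twins contribute at most $W$ times its value.

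The chain nodes contribute at most $Ne_0\|f\|_\infty$ in absolute value. Put $N_0=WNn$, and choose the constant $W$ so that $e_0\|f\|_\infty\le Wn\varepsilon/2$. ∎

**Lemma 5** *Let $f$ have one pin, let $t$ be an integer with $f(t)<\hat f(t)$, and let $\varepsilon>0$. There is a $\delta>0$ such that $f$ has an $(\hat f(t),f(t)+\varepsilon)$-gap system for $(T,\lfloor(1+\delta)T\rfloor)$, for arbitrarily large $T$.*

**Proof:** There are integers $i<t<j$ in $[0,\ell]$ such that, with $L=j-i$,

$$\hat f(t)=\frac{j-t}{L}f(i)+\frac{t-i}{L}f(j).$$

Take variables $X_0,\dots,X_n$. From each $X_m$ to $X_{m+1}$ place a cell and, in parallel, a buffer of length $t+1$. Let $T=n(t+1)+L-1$ and $T'=\lfloor(1+\delta)T\rfloor$.

In the fractional solution, $X_m=m(t+1)+u$ with $u$ uniform in $\{0,\dots,L-1\}$. A buffer uses the same $u$ at both ends. A cell uses $u$ at its input and $(u+j-t)\bmod L$ at its output, so the marginals agree. The budget of the cell is $j$ if $u<t-i$, and $i$ otherwise. Its expected value is $\hat f(t)$.

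In a feasible assignment, the buffers force every cell to have budget at least $t$. The total excess over $t$ is at most $T'-n(t+1)\le\ell+\delta T$. So all but $\ell+\delta T$ cells have value exactly $f(t)$. The value per cell is at most

$$f(t)+2\|f\|_\infty(\ell+\delta T)/n.$$

Since $T\le n(\ell+1)+\ell$, it suffices to choose $\delta$ small and then $n$ large. ∎

**Theorem 4** *Let $\mathcal L$ be a library of one-pin curves. For a gain library, ratio $\rho(\mathcal L)$ is achievable in polynomial time, and every constant ratio $\alpha\in(\rho(\mathcal L),1]$ is NP-hard to achieve. For a cost library, ratio $\sigma(\mathcal L)$ is achievable if it is finite, and every constant ratio $\alpha\in[1,\sigma(\mathcal L))$ is NP-hard to achieve.*

*The hardness holds on uniform instances with a constant deadline $T$, which may be taken arbitrarily large. It holds even if the returned budgets need only meet deadline $(1+\delta)T$, where $\delta>0$ depends only on $\mathcal L$ and $\alpha$.*

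**Proof:** Theorem 1 gives the algorithms. For a gain library, choose $g\in\mathcal L$ and an integer $t$ with $g(t)<\alpha\hat g(t)$. Choose $\varepsilon>0$ with

$$g(t)+2\varepsilon<\alpha(\hat g(t)-\varepsilon).$$

Apply Lemma 5 and then Lemma 4. In the Yes case, an $\alpha$-approximation returns budgets of value above $N_0(g(t)+2\varepsilon)$. In the No case, no such budgets meet even the relaxed deadline.

For a cost library, choose $c$, $t$ and $\varepsilon$ with $\alpha(\check c(t)+\varepsilon)<c(t)-2\varepsilon$, and apply the same lemmas to $f=-c$. ∎

## 6 Extensions of the Threshold Theorem

### 6.1 Components with Several Pins

With several pins, the worst point $x$ can be fractional. The rotation used in Lemma 5 is also unavailable, because all pins must keep their marginals at once. We replace it by a perturbation that fades out near the ends of a long time window.

**Lemma 6** *Let $f$ have $k$ pins, let $x\in[0,\ell]^k$ be rational, and let $\varepsilon>0$. There is a $\delta>0$ such that $f$ has an $(\hat f(x)-\varepsilon,\,f^L(x)+\varepsilon)$-gap system for $(T,\lfloor(1+\delta)T\rfloor)$, for arbitrarily large $T$.*

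**Proof:** Take an integer $m\ge2$ for which $mx$ is integral, and put $o_i=m(x_i+1)+1$. Let $H$ and $n$ be large integers. Put $T=H+n+\ell+2$ and $T'=\lfloor(1+\delta)T\rfloor$.

The system has variables $U_j$ for $0\le j<m(n+\ell+2)$. Wherever the indices exist, it has constraints $U_j\le U_{j+1}$ and buffers $U_{j+m}-U_j\ge1$. For each of the $mn$ indices $j\ge m(\ell+2)$, it has a cell with output $U_j$ and new input variables $X_{j,1},\dots,X_{j,k}$, together with constraints $U_{j-o_i}\le X_{j,i}$.

*The fractional solution.* Let $Z$ be uniform on $[0,H]$. Independently, let $y$ be a random point of $\{0,\dots,\ell\}^k$ with $\mathbb Ey=x$ and $\mathbb Ef(y)=\hat f(x)$. For $z\in[0,H]$, let

$$\varphi(z)=\min\Big\{1,\ \frac{\min(z,H-z)}{m\ell^2}\Big\}.$$

Set

$$U_j=\lfloor Z+j/m\rfloor,\qquad X_{j,i}=\lfloor Z+j/m-1-x_i-\varphi(Z)(y_i-x_i)\rfloor .$$

All these values lie in $\{0,\dots,T\}$. This joint distribution satisfies the constraints among the $U_j$. It satisfies the cells because $x_i+\varphi(Z)(y_i-x_i)\ge0$. We use it for all those terms.

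When $\varphi(Z)=1$, every cell has budget vector $y$. This event fails with probability at most $2m\ell^2/H$. So the value per cell is at least $\hat f(x)-4\|f\|_\infty m\ell^2/H$.

It remains to supply a distribution for each constraint $U_{j-o_i}\le X_{j,i}$. One exists if $X_{j,i}$ stochastically dominates $U_{j-o_i}$. Put $\chi=y_i-x_i$, so that $|\chi|\le\ell$ and $\mathbb E\chi=0$. It is enough to show that $Z-\varphi(Z)\chi$ stochastically dominates $Z-1/m$.

For fixed $\chi$, the map $z\mapsto z-\varphi(z)\chi$ is an increasing bijection of $[0,H]$. Let $z_\chi$ be the preimage of $u\in[0,H]$. Then $|z_\chi-u|\le\ell$. Since $\varphi$ has Lipschitz constant $1/(m\ell^2)$,

$$z_\chi=u+\varphi(z_\chi)\chi\le u+\varphi(u)\chi+1/m .$$

Taking expectations gives

$$\Pr[Z-\varphi(Z)\chi\le u]=\frac{\mathbb E z_\chi}{H}\le\min\Big\{1,\frac{u+1/m}{H}\Big\}=\Pr[Z-1/m\le u].$$

For $u\notin[0,H]$, the required inequality is trivial. This completes the fractional solution.

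*Integer assignments.* Take a feasible assignment, and call $j$ *irregular* if $U_{j+m}-U_j\ge2$. Each residue class modulo $m$ contains at most $T'-n$ irregular indices.

Divide the cells into $n$ groups of $m$ consecutive indices. The *window* of a group consists of its indices and the preceding $m(\ell+2)$ indices. An index lies in at most $\ell+3$ windows. So at most $(\ell+3)m(T'-n)$ windows contain an irregular index.

In any other window, $U_j$ is nondecreasing and rises by exactly $1$ over $m$ steps. Hence $U_j=\lfloor(j+j_0)/m\rfloor$ throughout the window, for some integer $j_0$. Let $\psi$ be the fractional part of $(j+j_0)/m$. The budget at pin $i$ of cell $j$ is at most

$$U_j-U_{j-o_i}-1=\lceil x_i+1/m-\psi\rceil=\lfloor x_i+1-\psi\rfloor .$$

As $j$ runs through the group, $1-\psi$ runs through $1/m,2/m,\dots,1$. Since $mx$ is integral, $f^L(x)$ is the average of $f(\lfloor x+\theta\mathbf 1\rfloor)$ over $\theta=0,1/m,\dots,(m-1)/m$. So the average value of the cells in the group is at most $f^L(x)+2\|f\|_\infty/m$.

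Over all groups, the value per cell is therefore at most

$$f^L(x)+2\|f\|_\infty\Big(\frac1m+\frac{(\ell+3)\,m\,(H+\ell+2+\delta T)}{n}\Big).$$

Choose $m$ large, then $H$ large, then $\delta$ small, and finally $n$ large. ∎

**Theorem 5** *Theorem 4 holds for libraries of curves with any numbers of pins, with $\rho$ and $\sigma$ as defined in Section 2.*

**Proof:** Theorem 1 already covers these libraries. If $\alpha>\rho(\mathcal L)$, then some $g\in\mathcal L$ and some $x$ satisfy $g^L(x)<\alpha\hat g(x)$. By continuity, we may take $x$ rational. Argue as in Theorem 4, with Lemma 6 in place of Lemma 5. For costs, start from $c^L(x)>\alpha\check c(x)$. ∎

In particular, the threshold is $1$ exactly when every curve has a concave Lovász extension. These are the $L^\natural$-concave functions of [19]. Every other library admits no polynomial-time approximation scheme unless P = NP.

### 6.2 Discrete Budgeting

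In the discrete budgeting problem of [1], a node earns its weight only if it receives a prescribed budget. If every prescribed budget is $1$, the curve is concave and the problem is polynomially solvable. If it is $2$, the curve is $g=(0,0,1)$. Then $\rho(g)=0$, and Theorem 4 excludes every constant ratio. With non-uniform delays, an elementary reduction gives more.

**Theorem 6** *For every $\varepsilon>0$, discrete budgeting on $n$ nodes is NP-hard to approximate within a factor $n^{1-\varepsilon}$. This holds with weights in $\{0,1\}$, all prescribed budgets equal to $2$, and integer delays $O(n)$.*

**Proof:** Take an undirected graph on $\{0,\dots,m-1\}$, and set $T=4m+1$. Each vertex $v$ becomes a node of delay $1$ and weight $1$. All other nodes have weight $0$. Give $v$ a predecessor of delay $4v+1$ and a successor of delay $4(m-v)-3$.

For each edge $uv$ with $u<v$, let $p$ be the integer in $(u,v]$ that is divisible by the highest power of two. Add the path

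$$u\to\mathrm{out}(u,p)\to\mathrm{in}(v,p)\to v,$$

whose inner nodes have delays $4(p-u)-3$ and $4(v-p)+1$. Nodes with the same name are shared. For some $i$, the number $p$ is both the least multiple of $2^i$ above $u$ and the greatest multiple of $2^i$ not above $v$. So the DAG has $n=O(m\log m)$ nodes.

If adjacent vertices $u<v$ both receive budget $2$, some path has delay at least

$$(4u+1)+3+(4(v-u)-2)+3+(4(m-v)-3)=T+1.$$

Conversely, take an independent set. Run each of its vertices $v$ during $[4v+1,4v+4]$, and every other vertex during $[4v+2,4v+3]$. For every edge $uv$ with $u<v$, at least $4(v-u)-2$ time units separate $u$ from $v$. So the deadline is met.

The optimum therefore equals the independence number, which is NP-hard to approximate within $m^{1-\varepsilon}$ for every $\varepsilon>0$ [20]. ∎

## 7 Application

The threshold can be read from a library before any design is mapped to it. Table 1 evaluates the formulas on some illustrative components. Every entry is both a guarantee of Theorem 1 and, unless P = NP, the best constant guarantee possible.

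| Component | Objective | Threshold |
|---|---|---|
| Latencies $1,2,4$ with areas $4,2,1$ | minimize area | $4/3$ |
| The same component | maximize area saved | $4/5$ |
| Latency $2^i$ with area $2^{-i}$, for $0\le i\le p$, $p\ge1$ | minimize area | $2/(1+2^{1-p})$ |
| Two versions, one $\ell$ cycles slower and half as large | minimize area | $2\ell/(\ell+1)$ |
| Gains $0,1,3$ for budgets $0,1,2$ | maximize gain | $2/3$ |
| Gain $1$ if all $k$ pins receive a cycle | maximize gain | $1$ |
| Gain $1$ if at least one of $k$ pins receives a cycle | maximize gain | $1/k$ |

Table 1: Approximation thresholds of some components.

For the first row, the cost curve is $(4,2,2,1)$ and its convex envelope is $(4,2,3/2,1)$. The whole loss comes from the missing three-cycle version. Adding such a version, with area between $1$ and $3/2$, makes the problem exactly solvable.

The authors of [1] argued from their experiments that libraries should offer more latencies. Theorem 4 gives the exact worst-case cost of each omission.

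## 8 Conclusion and Future Work

For every library of monotone tables, we determined the best polynomial-time approximation ratio of integer delay budgeting, assuming P ≠ NP. The ratio is the distance of the tables from their envelopes, and LP rounding attains it. The lower bound is an instance of a broader fact: with precedence constraints and lattice relations, every gap of the basic LP is a hardness gap.

Several questions remain. Our hardness tolerates only a small relaxation of the deadline, and the best ratio of a given library under a large relaxation is not determined here. Our hard instances have large fan-in and fan-out, so planar or otherwise restricted circuits may admit better algorithms. Finally, the model assumes that each component has one version that is fastest at all pins, and that no resources are shared. Without these assumptions the timing constraints need not form a lattice.
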